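# Causal nearest neighbor rules and matching under vanishing overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive trial in precision medicine steers patients toward the treatment that appears best for them, so the probability of receiving another treatment may tend to zero. Zhou and Kosorok (2017) proved that their causal $k$-nearest neighbor regime, which uses inverse probability weights, is universally consistent when the assignment probabilities are bounded below by a constant. In this work, we replace the constant by a sequence $\zeta_n\to0$. The causal regime remains universally consistent if $n\zeta_n\to\infty$ and $k$ is suitably chosen. However slowly $\zeta_n$ decreases, no rule without access to the assignment probabilities has this property. Our main result concerns the randomized greedy allocation of Yang and Zhu (2002), in which unweighted nearest neighbor matching generates its own design. If $\sum_n\zeta_n/n<\infty$, it can recommend the worse treatment to almost the whole population forever, even with uniform covariates and noiseless outcomes. We also prove a converse. For $\zeta_n=(\log n)^{-b}$, polynomially growing $k$ and a slightly smoothed greedy allocation, the average regret of matching vanishes for all bounded outcomes if and only if $b\le1$.

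## 1. Introduction

Precision medicine aims to choose each patient's treatment on the basis of that patient's covariates. The rule making this choice is called a treatment regime. Since little is usually known about how outcomes depend on covariates, one would like an estimated regime to be universally consistent, *i.e.*, to approach the optimal value for every distribution.

Zhou and Kosorok (2017) established this property for their causal $k$-nearest neighbor regime, which compares inverse probability weighted outcomes within a single neighborhood. They contrasted it with the matching rule described by Wager and Athey (2018), which averages the $k$ nearest outcomes in each arm, and argued that the weights are an advantage. Their theory assumes independent observations and assignment probabilities bounded below by a constant. In that setting each arm is an ordinary regression sample, and matching is universally consistent too.

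A constant lower bound keeps a fixed share of patients on an inferior treatment. Yang and Zhu (2002) avoided this by estimating each arm separately and assigning the apparently worse arm with a probability that tends to zero. They proved strong consistency for continuous mean outcomes, with histogram or nearest neighbor estimates; see also Qian and Yang (2016). Blanchard et al. (2023) obtained universal consistency with different algorithms. To our knowledge, it has not been determined whether nearest neighbor allocation itself needs continuity.

Several negative results are related. Robins and Ritov (1997) showed that unknown assignment probabilities rule out *uniformly* consistent estimation. Hanneke (2021) constructed a covariate process under which the nearest neighbor rule is inconsistent. Dasgupta (2012) studied how occasional random queries restore consistency under selective sampling, and Goetz and Tewari (2019) showed that a sampler built to exploit label noise can defeat this remedy. These nearest neighbor counterexamples choose the sampling scheme so as to cause the failure. For linear models, Dimakopoulou et al. (2019) used inverse probability weights to reduce the bias created by adaptive allocation.

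In this article, we study how far the overlap condition of Zhou and Kosorok can be relaxed, with and without the weights. A standard martingale argument extends their theorem, for bounded outcomes, to adaptive designs with a vanishing lower bound $\zeta_n$. We then prove two negative results. Firstly, for every $\zeta_n\to0$, every rule that is not given the assignment probabilities fails on a single fixed distribution and design. Secondly, if $\sum_n\zeta_n/n<\infty$, matching fails under the design that it generates itself. Thus continuity cannot be removed from the theorem of Yang and Zhu, even when $\zeta_n$ is as large as $(\log n)^{-2}$. Finally, we show that this summability condition is sharp up to a factor $\log\log n$ when the greedy choice is slightly smoothed.

## 2. Methods

### 2.1 Nearest neighbor rules in a sequential trial

Consider a trial with two arms. Patient $i$ has covariates $X_i\in\mathcal X=[0,1]^p$ with law $\mu$, and potential outcomes $R_i^*(1),R_i^*(2)$. These triples are independent and identically distributed. We observe the treatment $A_i$ and the outcome $R_i=R_i^*(A_i)$. Write $D_n=((X_i,A_i,R_i))_{i\le n}$.

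A *design* specifies assignment probabilities $\pi_{i,2}(x)=1-\pi_{i,1}(x)$, which may depend on $D_{i-1}$. We take $A_i=2$ if and only if $U_i\le\pi_{i,2}(X_i)$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the patients. Hence there are no unmeasured confounders.

Let $m_\ell(x)=\mathbb E(R^*(\ell)\mid X=x)$. A regime $d:\mathcal X\to\{1,2\}$ has value $\mathcal V(d)=\int m_{d(x)}(x)\mu(dx)$. Its regret is $\mathcal L(d)=\mathcal V(d^*)-\mathcal V(d)$, where $d^*(x)=\operatorname{argmax}_\ell m_\ell(x)$.

Let $\mathcal N_n(x)$ index the $k=k_n$ nearest neighbors of $x$ among the first $n$ patients. The causal regime $d_n^{CNN}$ chooses the arm maximizing
$$
\hat m_{n,\ell}(x)=\frac{\sum_{i\in\mathcal N_n(x)}R_i\,\mathbb I(A_i=\ell)/\pi_{i,\ell}(X_i)}{\sum_{i\in\mathcal N_n(x)}\mathbb I(A_i=\ell)/\pi_{i,\ell}(X_i)}. \tag{1}
$$
Let $\mathcal N_{n,\ell}(x)$ index the $k_n$ nearest neighbors of $x$ in arm $\ell$, or the whole arm if it is smaller. The matching regime $d_n^{M}$ chooses the arm maximizing
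$$
\bar m_{n,\ell}(x)=\frac1{|\mathcal N_{n,\ell}(x)|}\sum_{i\in\mathcal N_{n,\ell}(x)}R_i. \tag{2}
$$
We set $0/0=0$ and break all ties by index.

### 2.2 Theoretical properties

We use three assumptions.

- **(A1)** $\pi_{n,\ell}(x)\ge\zeta_n$ for all $n,\ell,x$, where $1/2\ge\zeta_1\ge\zeta_2\ge\cdots>0$ are given;
- **(A2)** $|R^*(\ell)|\le M$ for some finite $M$ and $\ell=1,2$;
- **(A3)** under $\mu$, distance ties have probability zero.

The designs of Zhou and Kosorok (2017) are those in which neither $\pi_{n,\ell}$ nor $\zeta_n$ depends on $n$.

**Definition 2.1.** *A sequence of regimes $d_n$ is universally consistent if $\mathcal L(d_n)\to0$ in probability for every distribution and design satisfying (A1)–(A3). It is universally strongly consistent if the convergence is almost sure.*

The first theorem is a benchmark. It rests on the familiar martingale property of inverse probability weights (see, for example, Hadad et al., 2021).

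**Theorem 2.2.** *Suppose that $k_n/n\to0$. The regime $d_n^{CNN}$ is*

*(i) universally consistent if $k_n\zeta_n\to\infty$;*

*(ii) universally strongly consistent if $k_n\zeta_n/\log n\to\infty$.*

A sequence $k_n$ satisfying (i) exists whenever $n\zeta_n\to\infty$.

We next ask whether the weights can be dropped or estimated. Call $d_n$ *propensity-free* if $d_n(x)$ is a measurable function of $x$ and $D_n$ alone. It may use the sequence $(\zeta_n)$ and the order of the patients. Matching is propensity-free, and so is (1) with estimated probabilities.

**Theorem 2.3.** *Let $\zeta_n\to0$ and $\eta>0$. For every sequence of propensity-free regimes $d_n$, there are a distribution and a design satisfying (A1)–(A3) such that*
$$
\limsup_{n\to\infty}\mathbb E\,\mathcal L(d_n)\ge\tfrac12-\eta .
$$
*Here $X$ is uniform, $R^*(1)=0$, $R^*(2)=m_2(X)\in\{-1,1\}$, and the functions $\pi_{n,\ell}$ are nonrandom.*

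Tossing a coin has regret $1/2$ in this problem. If instead $\inf_n\zeta_n>0$, rule (1) is universally consistent with its weights deleted, as remarked in Appendix B. So a universally consistent propensity-free regime exists exactly when the constant lower bound of Zhou and Kosorok holds.

### 2.3 Adaptive allocation

The design in Theorem 2.3 is built with knowledge of the outcome distribution. We now let matching choose the design. Put $\bar\tau_n=\bar m_{n,2}-\bar m_{n,1}$, with $\bar\tau_0=0$, and
$$
\pi_{n+1,2}(x)=\zeta_{n+1}+(1-2\zeta_{n+1})\,g_n(\bar\tau_n(x)). \tag{3}
$$
Each $g_n:\mathbb R\to[0,1]$ is nondecreasing, with $g_n(-1)=0$, $g_n(0)=1/2$ and $g_n(1)=1$.

The *greedy* choice $g_n(t)=(1+\operatorname{sign}t)/2$ gives the allocation of Yang and Zhu (2002), up to initialization and ties. A *smoothed greedy* choice rises linearly from 0 to 1 on $|t|\le\{\log(n+3)\}^{-\alpha}$, for a fixed $\alpha\ge0$.

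The analysis of (3) uses the following conditions.

- **(A1′)** $n\zeta_n/k_n\to\infty$;
- **(A2′)** $k_n$ is nondecreasing, $k_{2n}\le2k_n$, and $k_n/\log n\to\infty$;
- **(A3′)** $\mu$ has a density on $\mathcal X$ that is bounded away from zero and infinity.

Assumption (A1′) says that exploration alone makes the neighborhoods in both arms shrink. Assumption (A2′) holds for $k_n=\lceil n^a\rceil$ with $0<a<1$. The following theorem is our main result.

**Theorem 2.4.** *Fix any $\mu$, $(k_n)$, $(\zeta_n)$ satisfying (A1′)–(A3′), and any $(g_n)$. Suppose that*
$$
\sum_n\frac{\zeta_n}{n}<\infty. \tag{4}
$$
*For every $\eta\in(0,1)$ there are bounded measurable functions $m_1,m_2$ and a set $E$ such that:*

*(i) $\mu(E)\ge1-\eta$, and $m_1=0$ and $m_2=1$ on $E$;*

*(ii) under design (3), with $R^*(\ell)=m_\ell(X)$,*
$$
P\big(d_n^M(x)=1\text{ for all }x\in E\text{ and all sufficiently large }n\big)\ge1-\eta .
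$$

For example, take $k_n=\lceil n^{1/2}\rceil$ and $\zeta_n=n^{-1/4}/2$. Matching fails, while the same allocation run with the causal estimates (1) is strongly consistent by Theorem 2.2.

The example contains small regions, which we call holes, where the prognosis is poor under both treatments. Arm 1 is widely used, so its estimate detects a hole once the hole contains about $k_n$ patients. The rule then switches to arm 2 in that hole. Arm 2 is rare elsewhere, so a typical patient's nearest neighbors in arm 2 come from holes. Their outcomes are poor, and the patient is sent to arm 1.

To sustain this confounding, each doubling of $n$ requires new holes of total measure about $\zeta_n$. Condition (4) is equivalent to $\sum_j\zeta_{2^j}<\infty$, so all the holes together can have small measure. Their complement is a fat Cantor set. Dasgupta and So (2023) noted that such sets fall outside the boundary condition in their analysis of online nearest neighbors.

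The next theorem shows that no other construction can do much better.

**Theorem 2.5.** *Assume (A2) and (A3′), and let $k_n=\lceil n^a\rceil$ with $0<a<1$. Under design (3),*
$$
\frac1n\sum_{i=1}^n\mathcal L(d_i^M)\to0\quad\text{almost surely} \tag{5}
$$
*in each of the following cases:*

*(i) $g_n$ has Lipschitz constant $O((\log n)^\alpha)$ for some $\alpha\ge0$, and $\sum_{n\ge3}\zeta_n/(n\log\log n)=\infty$;*

*(ii) the $g_n$ are arbitrary, and $\sum_{n\ge2}\zeta_n/(n\log n)=\infty$.*

Theorems 2.4 and 2.5 together identify the critical exponent.

**Corollary 2.6.** *Fix $\mu$ satisfying (A3′), $k_n=\lceil n^a\rceil$ with $0<a<1$, and a smoothed greedy allocation. Let $\zeta_n=(\log n)^{-b}$ for large $n$, where $b>0$. Then (5) holds for all bounded outcomes if and only if $b\le1$.*

## 3. Discussion

We have shown that the weights of the causal nearest neighbor regime, which are unnecessary for consistency under constant overlap, become decisive when overlap vanishes. The causal regime tolerates $\zeta_n$ of order $n^{-b}$ for every $b<1$. Under (A1′)–(A3′), matching needs exploration of roughly $1/\log n$ or more even under its own design.

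The functions in Theorem 2.4 are discontinuous. By Lusin's theorem, however, they can be made continuous, with the same bound, by changing them on a set of measure $\eta/N$. The first $N$ observations are then unchanged with probability at least $1-\eta$. So the failure can last arbitrarily long for continuous mean outcomes too.

Some questions remain open. A factor $\log\log n$ separates (4) from Theorem 2.5(i). For the exactly greedy rule the gap is wider: we prove failure at $\zeta_n=(\log n)^{-b}$ for $b>1$, and success at $\zeta_n=1/\log\log n$. Also, Theorem 2.5 concerns average regret and covariates satisfying (A3′). It does not assert that $\mathcal L(d_n^M)$ itself converges.

# APPENDIX

Appendices A–D contain the proofs of Theorems 2.2–2.5. The background results that they use are stated in Appendix E.

## APPENDIX A. Proof of Theorem 2.2

Let $m^\circ_{n,\ell}(x)=k_n^{-1}\sum_{i\in\mathcal N_n(x)}R_i^*(\ell)$. By Theorem E.1, $\int|m^\circ_{n,\ell}-m_\ell|\,d\mu\to0$ almost surely.

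Fix $x$ and condition on all covariates and potential outcomes. Then $\mathcal N_n(x)$ is fixed. The variables $\mathbb I(A_i=\ell)/\pi_{i,\ell}(X_i)-1$, $i\le n$, are martingale differences whose absolute values and conditional variances are at most $1/\zeta_n$.

Let $0<\epsilon\le1/2$. By Lemma E.3, except with probability $4\exp(-\epsilon^2k_n\zeta_n/3)$, the denominator of (1) is within $\epsilon k_n$ of $k_n$ and the numerator is within $M\epsilon k_n$ of $k_nm^\circ_{n,\ell}(x)$. In that case $|\hat m_{n,\ell}(x)-m^\circ_{n,\ell}(x)|\le4M\epsilon$. This difference never exceeds $2M$, so Fubini's theorem and Markov's inequality give
$$
P\left(\int|\hat m_{n,\ell}-m^\circ_{n,\ell}|\,d\mu>6M\epsilon\right)\le\frac4\epsilon\exp(-\epsilon^2k_n\zeta_n/3).
$$
The bound tends to zero in case (i) and is summable in case (ii). Since $\mathcal L(d_n^{CNN})\le\sum_\ell\int|\hat m_{n,\ell}-m_\ell|\,d\mu$, the theorem follows. ∎

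## APPENDIX B. Proof of Theorem 2.3

As in Robins and Ritov (1997), we randomize the distribution on cells too fine to be resolved by the sample. To obtain a single distribution we use infinitely many levels of cells, with each level concealing the earlier ones.

Choose $0=N_0<N_1<\cdots$ so that $z_s:=\zeta_{N_{s-1}+1}\le2^{-s}$ for $s\ge1$. Patient $i$ belongs to stage $s=s(i)$ if $N_{s-1}<i\le N_s$. For each $s$, partition $\mathcal X$ into at least $2^s(N_s+1)^2/\eta$ cells of equal volume, called cells of level $s$.

Give all cells independent signs, a cell of level $s$ being negative with probability $q_s=2z_s/(1+2z_s)$. Let $\xi_s(x)$ be the sign of the level-$s$ cell containing $x$, and let $\omega$ be an independent fair sign. Define
$$
m_2(x)=\omega\prod_{s\ge1}\xi_s(x),\qquad
\pi_{i,2}(x)=\begin{cases}1/2,&\xi_{s(i)}(x)=-1,\\ z_{s(i)},&\xi_{s(i)}(x)=1.\end{cases}
$$
Since $\sum q_s<\infty$, for each $x$ the product almost surely has finitely many negative factors. Put $m_2(x)=\omega$ where it does not. The design satisfies (A1), and
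$$
q_s/2=(1-q_s)z_s. \tag{6}
$$

Let $X_0$ be an independent uniform test point. With probability at least $1-\eta$, for every $s$ the points $X_0,\ldots,X_{N_s}$ lie in distinct cells of level $s$. Condition on a covariate sequence with this property.

The signs $\sigma_i=\xi_{s(i)}(X_i)$, $i\ge1$, belong to distinct cells. Let $\mathcal H_0$ be generated by $\omega$ and the signs of all other cells, and let $\mathcal H_i$ be generated by $\mathcal H_{i-1}$ and $(\sigma_i,U_i)$. Then $m_2(X_0)$ is an $\mathcal H_0$-measurable fair sign.

For $s>s(i)$, the sign $\xi_s(X_i)$ is $\mathcal H_0$-measurable. For $s<s(i)$, it is either $\mathcal H_0$-measurable or one of $\sigma_1,\ldots,\sigma_{i-1}$. Hence $m_2(X_i)/\sigma_i$ is $\mathcal H_{i-1}$-measurable, and $D_i$ is $\mathcal H_i$-measurable.

The pair $(\sigma_i,U_i)$ is independent of $\mathcal H_{i-1}$. By (6), given $\mathcal H_{i-1}$ the observation $(A_i,R_i)$ equals $(2,1)$, $(2,-1)$ or $(1,0)$ with probabilities $q_{s(i)}/2$, $q_{s(i)}/2$ and $1-q_{s(i)}$. These probabilities are nonrandom, so $D_n$ is independent of $\mathcal H_0$.

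Removing the conditioning gives $P(d_n(X_0)\ne d^*(X_0))\ge(1-\eta)/2$ for every $n$. Since $|m_2-m_1|=1$, the reverse Fatou lemma yields
$$
\mathbb E\Big[\limsup_n\mathbb E\{\mathcal L(d_n)\mid\omega,\xi_1,\xi_2,\ldots\}\Big]\ge(1-\eta)/2 .
$$
Some fixed realization of the signs therefore has the required property. ∎

REMARK: Suppose that $\zeta_n\ge\zeta>0$, $k_n\to\infty$ and $k_n/n\to0$. Delete the factors $1/\pi_{i,\ell}$ from (1), and evaluate at an independent point $X\sim\mu$. The denominator exceeds $\zeta k_n/2$ with probability tending to one. Given the covariates, the terms $\mathbb I(A_i=\ell)\{R_i-m_\ell(X_i)\}$ are bounded martingale differences, so their sum over $\mathcal N_n(X)$ is $o_P(k_n)$. By Lemma E.2, so is the sum of $|m_\ell(X_i)-m_\ell(X)|$. Thus this propensity-free regime is universally consistent.

## APPENDIX C. Proof of Theorem 2.4

We first fix notation shared with Appendix D. A ball is a set $S_{x,r}=\{y\in\mathcal X:\|y-x\|\le r\}$ with $x\in\mathcal X$. By (A3′), there are positive constants with $\mu(S_{x,r})\le c_2r^p$ for all $r$, and $\mu(S_{x,r})\ge c_1r^p$ for $r\le1$. Almost surely no sphere contains more than $p+1$ of the $X_i$. The letter $C$ denotes constants that may change from line to line. Put
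$$
I_j=\{2^j,\ldots,2^{j+1}-1\},\quad \kappa_j=k_{2^j},\quad h_j=(\kappa_j/2^j)^{1/p},\quad T=(32/c_1)^{1/p}.
$$
Then $h_j\to0$. By (A2′), $\kappa_j\le k_n\le2\kappa_j$ for $n\in I_j$, and $h_j/2\le h_{j+1}\le h_j$.

Counts at time $n$ refer to the first $n$ patients. We repeatedly use the following consequence of the triangle inequality. If $S_{x,r}$ contains $k_n$ patients of arm $\ell$ at time $n$, then the arm-$\ell$ neighbors of any $y\in S_{x,r}$ lie in $S_{y,2r}\subset S_{x,3r}$.

**Lemma C.1.** *Let $(\mathcal F_i)$ be a filtration such that $X_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Let $Z_i\in[0,1]$ be $\mathcal F_i$-measurable. For a ball $S$ and an interval $I$ of indices, put*
$$
N=\sum_{i\in I}Z_i\mathbb I(X_i\in S),\qquad
\Lambda=\int_S\sum_{i\in I}\mathbb E(Z_i\mid\mathcal F_{i-1},X_i=y)\,\mu(dy).
$$
*Suppose that $\delta_j\in(0,1]$ and $\delta_j^2\kappa_j/j\to\infty$. For all $j$ beyond a threshold not depending on $(\mathcal F_i,Z_i)$, with probability at least $1-2^{-j}$,*
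$$
|N-\Lambda|\le\delta_j(\Lambda+\kappa_j)\quad\text{for all }S\text{ and all }I\subset[1,2^{j+1}]. \tag{7}
$$

*Proof.* For $|t|\le1$ and $z\in[0,1]$ we have $e^{tz}\le1+(t+t^2)z$. Hence $\mathbb E\exp\{t(N-\Lambda)-t^2\Lambda\}\le1$. Taking $t=\pm\delta_j/2$ shows that, for fixed $S$ and $I$, inequality (7) holds with $\delta_j/2$ in place of $\delta_j$, except with probability $2\exp(-\delta_j^2\kappa_j/4)$.

Rounding centers and radii gives a family of $2^{O(j)}$ balls, together with the empty set, such that every ball lies between two members whose measures differ by at most $2^{-j-1}$. Their values of $\Lambda$ differ by at most 1. A union bound over this family and over the intervals completes the proof, since $\delta_j\kappa_j\to\infty$. ∎

Apply (7) to $\mathbb I(U_i\le1/2)$ and $\mathbb I(U_i>1/2)$. For a ball of radius $Th_j\le1$ and an interval of length $2^{j-1}$, we have $\Lambda\ge8\kappa_j$. If $\delta_j\le1/3$, this gives:

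- **(C1)** Among any $2^{j-1}$ consecutive patients with indices at most $2^{j+1}$, every ball of radius $Th_j$ contains at least $5\kappa_j$ with $U_i\le1/2$ and at least $5\kappa_j$ with $U_i>1/2$.

It suffices to prove the theorem with $3\eta$ in place of $\eta$.

**Step 1: construction.** Let $K=9/\eta$ and $\delta=1/\{4(K+1)\}$. Put $v_j=2^{-j}\sum_{i\le2^{j+1}}\zeta_i$. By (4),
$$
\sum_jv_j\le4\sum_i\zeta_i/i<\infty .
$$
Define $r_j$ by $c_2(2r_j)^p2^jv_j=\kappa_j/8$. Then $(h_j/r_j)^p$ is a constant multiple of $v_j$. Also $r_j\to0$, by (A1′) and $v_j\ge\zeta_{2^j}$.

For large $j$, choose a set $G_j\subset\mathcal X$ of at most $Cr_j^{-p}$ points such that every point of $\mathcal X$ is within $r_j$ of $G_j$. For an integer $J$ to be chosen, define the union of the holes and an enlargement of it:
$$
H=\bigcup_{j\ge J}\bigcup_{u\in G_j}S_{u,3Th_j},\qquad
H^*=H\cup\{x:\mu(H\cap S_{x,r})>\theta\mu(S_{x,r})\text{ for some }r>0\},
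$$
where $\theta=\delta/\{2c_2(3T)^p\}$. We have $\mu(H)\le C\sum_{j\ge J}v_j$. By Lemma E.4, $\mu(H^*)\to0$ as $J\to\infty$.

One more set is needed to start the process. Partition $\mathcal X$ into cubes of side $\lambda$, and let $F$ contain each cube independently with probability $\eta$. Define
$$
m_1=-(K+1)\mathbb I_H,\qquad m_2=1-(K+1)\mathbb I_{H^*\cup F},\qquad E=\mathcal X\setminus(H^*\cup F).
$$

**Step 2: choice of parameters.** We choose $j_0$, $J$ and $\lambda$, in this order, so that (C1) holds for all $j\ge j_0$, together with the following statements.

- **(C2)** For $j\ge j_0$, every ball of radius $2r_j$ contains at most $\kappa_j/4$ patients $i\le2^{j+1}$ with $U_i\le\zeta_i$.
- **(C3)** For $j\ge j_0$ and $x\notin H^*$, the set $H\cap S_{x,3Th_j}$ contains at most $\kappa_j/(K+1)$ patients $i\le2^{j+1}$.
- **(C4)** For $2^{j_0}\le n<2^J$, we have $\bar m_{n,2}\le-2$ everywhere.
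- **(C5)** None of the first $2^{j_0+1}$ patients lies in $H$.

Set $Y_i=\mathbb I_F(X_i)$ if patient $i$ is the first to fall in its cube. Otherwise let $Y_i$ be a fresh Bernoulli$(\eta)$ variable. Use the filtration generated by $(X_i,U_i,\mathbb I_F(X_i),Y_i)$. Given the past and $(X_i,U_i)$, the variable $Y_i$ is Bernoulli$(\eta)$.

Apply Lemma C.1 with $\delta_j=\delta$ to the two sequences used for (C1), and to
$$
\mathbb I(U_i\le\zeta_i),\qquad \mathbb I_H(X_i),\qquad \mathbb I(A_i=2),\qquad Y_i\,\mathbb I(A_i=2).
$$
For sufficiently large $j_0$, not depending on $J$ or $\lambda$, all the resulting inequalities hold for all $j\ge j_0$ with probability at least $1-\eta$. They imply (C1). They also imply (C2) and (C3), where $\Lambda\le\kappa_j/8$ and $\Lambda\le\delta\kappa_j$, respectively.

By (7) with $S=\mathcal X$ and (A1′), arm 2 has at least $k_n$ patients at every time $n\ge2^{j_0}$, if $j_0$ is large. Consider the smallest ball about a point that contains $k_n$ of them. For $\mathbb I(A_i=2)$, inequality (7) gives $\Lambda\ge k_n(1-\delta)/(1+\delta)$. The corresponding quantity for $Y_i\mathbb I(A_i=2)$ is $\eta\Lambda$. So the number of arm-2 patients in the ball with $Y_i=1$ is at least
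$$
(1-\delta)\eta\Lambda-\delta k_n\ge\eta k_n/2,
$$
because $\delta\le\eta/36$. At most $p+1$ of them are lost to ties, leaving at least $\eta k_n/3$ neighbors when $j_0$ is large. If the first $2^J$ patients lie in distinct cubes and $n<2^J$, these neighbors lie in $F$. Then $\bar m_{n,2}\le1-(K+1)\eta/3\le-2$, which is (C4).

Next take $J>j_0$ so large that
$$
\mu(H^*)\le\eta,\qquad 2^{j_0+1}\mu(H)\le\eta,\qquad 2^{j_0}\le\kappa_J/4,\qquad Th_j\le r_j\ \text{ for } j\ge J.
$$
Then (C5) has probability at least $1-\eta$.

Finally take $\lambda$ so small that, with probability at least $1-\eta$, the first $2^J$ patients lie in distinct cubes and $\mu(F)\le2\eta$. By Fubini's theorem there is a fixed $F$ with $\mu(F)\le2\eta$ for which (C1)–(C5) hold with probability at least $1-3\eta$. For this $F$, $\mu(E)\ge1-3\eta$. The rest of the proof is deterministic, given (C1)–(C5).

**Step 3: the holes fill with arm 2.** Let $j\ge J$ and $u\in G_j$. We claim that $S=S_{u,Th_j}$ contains at least $2\kappa_j$ arm-2 patients at time $2^j$.

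By (C1), $S$ contains at least $10\kappa_j$ patients at time $2^{j-1}$. If $2\kappa_j$ of them are in arm 2, we are done. Otherwise more than $\kappa_j$ are in arm 1. Then, for $n\in I_{j-1}$ and $y\in S$, all arm-1 neighbors of $y$ lie in $S_{u,3Th_j}\subset H$. Thus $\bar m_{n,1}(y)=-K-1$, while $\bar m_{n,2}(y)\ge-K$. By (3), every patient in $S$ with $2^{j-1}<i\le2^j$ and $U_i\le1/2$ receives arm 2. The claim follows from (C1).

**Step 4: the error persists.** We prove by induction on $n\ge2^{j_0}$ that, if $n\in I_j$,
$$
\bar\tau_n(y)\le-1\quad\text{for all }x\notin H^*\text{ and }y\in S_{x,Th_j}. \tag{8}
$$
Assume that (8) holds at all times from $2^{j_0}$ to $n-1$.

First, $\bar m_{n,2}(y)\le-2$. For $j<J$ this is (C4). For $j\ge J$, Step 3 shows that the arm-2 neighbors of $y$ lie in $S_{y,2r_j}$. A neighbor $i$ with outcome 1 lies outside $H^*$. So either $i\le2^{j_0}$, or (8) at time $i-1$ gives $\pi_{i,2}(X_i)=\zeta_i$ and hence $U_i\le\zeta_i$. By (C2), there are at most $2^{j_0}+\kappa_j/4\le k_n/2$ such neighbors. All others have outcome $-K$, so $\bar m_{n,2}(y)\le(1-K)/2\le-2$.

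Second, $\bar m_{n,1}(y)\ge-1$. For $j=j_0$, (C5) gives $\bar m_{n,1}=0$. For $j>j_0$, note that $S_{x,Th_j}\subset S_{x,Th_{j-1}}$. By (8) at the times in $I_{j-1}$, every patient in $S_{x,Th_j}$ with $2^{j-1}<i\le2^j$ and $U_i>1/2$ received arm 1. By (C1) there are at least $k_n$ of them. The arm-1 neighbors of $y$ therefore lie in $S_{x,3Th_j}$. By (C3), at most $k_n/(K+1)$ of these neighbors lie in $H$, which gives the bound.

The two bounds prove (8). Taking $y=x\in E$ shows that $d_n^M=1$ on $E$ for all $n\ge2^{j_0}$. ∎

## APPENDIX D. Proof of Theorem 2.5

We first show that exploration makes both estimates accurate along a subsequence of the blocks $I_j$. We then show that the better arm, once accurately estimated, stays so.

Put $\alpha=0$ in case (ii), and let $q=\alpha+5$. Apply Lemma C.1, with the natural filtration and $\delta_j=j^{-q}$, to the sequences used for (C1) and to
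$$
1,\qquad\mathbb I(A_i=\ell),\qquad\mathbb I(A_i=\ell)(R_i+M)/(2M).
$$
Almost surely, (7) and (C1) hold for all large $j$. Fix such a realization.

Let $\Pi_{n,\ell}=\sum_{i\le n}\pi_{i,\ell}$, so that $n\zeta_n\le\Pi_{n,\ell}\le n$. Let $B=B_{n,\ell}(y)$ be the smallest ball about $y$ containing $k_n$ patients of arm $\ell$ at time $n$, and let $\rho_{n,\ell}(y)$ be its radius. Whenever $B$ exists, (7) gives, uniformly in $y$,
$$
\int_B\Pi_{n,\ell}\,d\mu=k_n+o(k_n),\qquad
\bar m_{n,\ell}(y)=\frac1{k_n}\int_B\Pi_{n,\ell}\,m_\ell\,d\mu+o(1). \tag{9}
$$
If $n$ is large and $k_n/(n\zeta_n)\le c_1/2$, then $B$ exists and
$$
C^{-1}k_n/n\le\rho_{n,\ell}(y)^p\le Ck_n/(n\zeta_n). \tag{10}
$$
The lower bound follows from (9). The upper bound follows from (7), applied to a ball whose radius satisfies $c_1r^pn\zeta_n=2k_n$.

**Lemma D.1.** *There is a subsequence of $j$ along which, for $\mu$-almost every $x$ and $\ell=1,2$,*
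$$
\sup\{|\bar m_{n,\ell}(y)-m_\ell(x)|:n\in I_j,\ y\in S_{x,Th_j}\}\to0 .
$$

*Proof.* Put $z_j=\zeta_{2^{j+1}}$ and $\mathcal J=\{j\ge2:z_j\ge j^{-2}\}$. Let $t_j=\log_2j$ in case (i), and $t_j=j$ in case (ii). Since $\zeta_n$ is nonincreasing, the hypothesis gives
$$
\sum_{j\in\mathcal J}z_j/t_j=\infty. \tag{11}
$$
For large $j$, take a fine dyadic partition of $\mathcal X$ with side $s_j\asymp2^{-qt_j}h_j$, and a coarse one with side $\asymp j^4h_j$. Let $f_{j,\ell}$ and $\bar f_{j,\ell}$ be the conditional expectations of $m_\ell$ under $\mu$ given these partitions, respectively.

*Step 1: variation within fine cubes is negligible.* We claim that, as $j\to\infty$ in $\mathcal J$, uniformly over $n\in I_j$ and $B=B_{n,\ell}(y)$,
$$
\int_B\Pi_{n,\ell}\,(m_\ell-f_{j,\ell})\,d\mu=o(\kappa_j). \tag{12}
$$
By (10), the radius $\rho$ of $B$ satisfies $C^{-1}h_j^p\le\rho^p\le Cj^2h_j^p$. In particular, $\mu(B)\le Cj^2\kappa_j2^{-j}$.

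The terms $\pi_{i,\ell}$ with $i\le j^{-3}2^j+1$ therefore contribute $O(\kappa_j/j)$. Fine cubes that meet $B$ without lying in it have total measure at most $Cs_j\rho^{p-1}\le Cj^{-q}\rho^p$, and contribute $O(j^{2-q}\kappa_j)$. For a fine cube $Q\subset B$ and a remaining index $i$,
$$
\left|\int_Q\pi_{i,\ell}\,(m_\ell-f_{j,\ell})\,d\mu\right|\le2M\mu(Q)\Big(\sup_Q\pi_{i,\ell}-\inf_Q\pi_{i,\ell}\Big). \tag{13}
$$

In case (i), put $n'=i-1$ and $e=\sqrt p\,s_j$. Take $u,u'\in Q$ and either arm $\ell'$, and let $r=\rho_{n',\ell'}(u)$. By (10), $r\ge h_j/C$ and $n'r^p\le Cj^2k_{n'}$. The neighborhood radii at $u$ and $u'$ differ by at most $e$. Hence a patient who is a neighbor of exactly one of these points lies in $S_{u,r+2e}\setminus S_{u,r-3e}$.

Apply (7) with $Z_i=1$ to these two balls, in the block containing $n'$. That block has index $j-O(\log j)$. The shell therefore contains at most
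$$
C(e/r+j^{-q})\,j^2k_{n'}\le Cj^{2-q}k_{n'}
$$
patients. So $\bar\tau_{n'}$ varies by $O(j^{2-q})$ on $Q$, and $\pi_{i,\ell}$ varies by $O(j^{\alpha+2-q})=O(j^{-3})$. Summing (13) over $i$ and $Q$ gives $O(\kappa_j/j)$.

In case (ii), consider the hyperplanes bisecting pairs of the first $2^{j+1}$ covariate vectors. On a cube meeting none of them, every $\pi_{i,\ell}$ with $i\le n$ is constant. The other cubes have total measure $O(4^js_j)$. The sum of (13) is thus $O(8^js_j)=o(1)$. This proves (12).

*Step 2: choice of the subsequence.* Put $\Delta_j=\sum_\ell\int(f_{j,\ell}-\bar f_{j,\ell})^2d\mu$. Let $a_v$ be the sum over $\ell$ of the squared $L^2(\mu)$ norms of the dyadic martingale differences of $m_\ell$ at level $v$. Then $\sum_va_v<\infty$.

With $\gamma=(1-a)/p$, we have $\log_2(1/h_j)=\gamma j+O(1)$. By orthogonality, $\Delta_j$ is at most the sum of $a_v$ over
$$
\gamma j-4\log_2j-C\le v\le\gamma j+qt_j+C .
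$$
For large $j$, these inequalities force $j\asymp v$, $t_j\asymp t_v$ and $|j-v/\gamma|\le Ct_v$. So each $a_v$ has bounded total weight in $\sum_j\Delta_j/t_j$, and this series converges. By (11), $\liminf_{j\in\mathcal J}\Delta_j/z_j=0$. Choose a subsequence of $\mathcal J$ along which $\sum\Delta_j/z_j<\infty$.

*Step 3: accuracy along the subsequence.* By (10), all balls $B_{n,\ell}(y)$ with $n\in I_j$ and $y\in S_{x,Th_j}$ lie in $S_{x,\bar r_j}$, where $\bar r_j=Ch_jz_j^{-1/p}\le Cj^2h_j$. The set of $x$ for which $S_{x,\bar r_j}$ is not inside one coarse cube has measure $O(j^{-2})$. Define
$$
\phi_j(x)=h_j^{-p}\sum_\ell\int_{S_{x,\bar r_j}}(f_{j,\ell}-\bar f_{j,\ell})^2d\mu .
$$
Fubini's theorem gives $\int\phi_j\,d\mu\le C\Delta_j/z_j$.

Consequently, along the subsequence and for almost every $x$, we have $\phi_j(x)\to0$, and $\bar f_{j,\ell}$ is eventually constant on $S_{x,\bar r_j}$. By (9), (12) and the Cauchy–Schwarz inequality,
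$$
|\bar m_{n,\ell}(y)-\bar f_{j,\ell}(x)|
\le\frac1{k_n}\left(\int_B\Pi_{n,\ell}\,d\mu\right)^{1/2}\left(n\int_B(f_{j,\ell}-\bar f_{j,\ell})^2d\mu\right)^{1/2}+o(1)
\le C\phi_j(x)^{1/2}+o(1).
$$
Since $\bar f_{j,\ell}\to m_\ell$ almost everywhere by martingale convergence, the lemma follows. ∎

We now prove the theorem. Let $G=\{m_2>m_1\}$. Fix $x\in G$ that satisfies Lemma D.1 and is a Lebesgue point of both $m_\ell$. Put $\tau=m_2(x)-m_1(x)$.

For each fixed $t$, if $n\in I_j$ and $S_{x,th_j}$ contains $k_n$ patients of arm $\ell$ at time $n$, then (9) gives
$$
\sup_{y\in S_{x,th_j}}|\bar m_{n,\ell}(y)-m_\ell(x)|\le\frac n{k_n}\int_{S_{x,3th_j}}|m_\ell-m_\ell(x)|\,d\mu+o(1)=o(1). \tag{14}
$$

Call $j$ *good* if $\bar m_{n,2}\ge m_2(x)-\tau/3$ on $S_{x,Th_j}$ for all $n\in I_j$. By Lemma D.1 there are arbitrarily large good $j$. We claim that if $j$ is good and sufficiently large, then $S_{x,Th_j}$ contains $4\kappa_j$ arm-2 patients at time $2^{j+1}$.

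By (C1), this ball contains at least $10\kappa_j$ patients at time $2^j$. If fewer than $4\kappa_j$ are in arm 2, then (14) applies to arm 1 throughout $I_j$. Hence $\bar\tau_n>0$ and $\pi_{n+1,2}\ge1/2$ on the ball for $n\in I_j$. Now (C1) proves the claim.

For $n\in I_{j+1}$ we have $k_n\le4\kappa_j$, and $S_{x,Th_j}\subset S_{x,2Th_{j+1}}$. So (14) with $t=2T$ shows that $j+1$ is good. By induction, for every fixed $t\ge2T$, (14) applies to arm 2 in all large blocks.

It remains to bound how often arm 1 is recommended. Put
$$
w_j(y)=2^{-j}\,\#\{n\in I_j:\bar\tau_n(y)\le0\},
$$
and let $S=S_{x,th_j}$ with $t\ge2T$ fixed and $j$ large. Suppose that $w_j$ is not identically zero on $S$, and let $n^*$ be the last time in $I_j$ at which $\bar\tau_n\le0$ somewhere on $S$.

By (14), $S$ has fewer than $2\kappa_j$ arm-1 patients at time $n^*$, and so at most $2\kappa_j$ at time $n^*+1$. Also, $\bar\tau_n(y)\le0$ implies $\pi_{n+1,1}(y)\ge1/2$. Therefore (7) gives
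$$
2^{j-1}\int_Sw_j\,d\mu\le\int_S\Pi_{n^*+1,1}\,d\mu\le3\kappa_j .
$$
Thus, for almost every $x\in G$,
$$
\limsup_j\,(th_j)^{-p}\int_{S_{x,th_j}}w_j\,d\mu\le6t^{-p}.
$$
The quantities on the left are bounded by $c_2$. Integrating over $x\in G$, and using the reverse Fatou lemma and Fubini's theorem, we obtain
$$
\limsup_j\int w_j(y)\,\frac{\mu(G\cap S_{y,th_j})}{(th_j)^p}\,\mu(dy)\le6t^{-p}.
$$
By Lemma E.4, the fraction has lower limit at least $c_1$ for almost every $y\in G$. Since $0\le w_j\le1$, it follows that $\limsup_j\int_Gw_j\,d\mu\le6/(c_1t^p)$. Letting $t\to\infty$ gives $\int_Gw_j\,d\mu\to0$.

The same argument applies on $\{m_1>m_2\}$ with the arms interchanged. Hence $2^{-j}\sum_{n\in I_j}\mathcal L(d_n^M)\to0$, which implies (5). ∎

## APPENDIX E. Background results

In the first two statements the observations are independent and identically distributed, the covariates lie in $\mathbb R^p$, and distance ties have probability zero.

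**Theorem E.1** (Devroye et al., 1994). *If the response is bounded, $k\to\infty$ and $k/n\to0$, then the $k$-nearest neighbor regression estimate converges to the regression function in $L^1(\mu)$ almost surely.*

**Lemma E.2** (Devroye et al., 1996, Lemma 5.4). *If $f\in L^1(\mu)$, $k/n\to0$, and $X\sim\mu$ is independent of the sample, then $k^{-1}\mathbb E\sum_{i\in\mathcal N_n(X)}|f(X_i)-f(X)|\to0$.*

**Lemma E.3** (Freedman, 1975). *Let $W$ be a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. Then $P(|W|\ge t)\le2\exp[-t^2/\{2(v+bt)\}]$ for $t>0$.*

**Lemma E.4** (Hardy–Littlewood inequality and Lebesgue differentiation theorem). *Assume (A3′). For every measurable $H$ and $\theta>0$,*
$$
\mu\{x:\mu(H\cap S_{x,r})>\theta\mu(S_{x,r})\text{ for some }r>0\}\le C\mu(H)/\theta .
$$
*For $f\in L^1(\mu)$, almost every $x$ is a Lebesgue point, i.e., $r^{-p}\int_{S_{x,r}}|f-f(x)|\,d\mu\to0$ as $r\to0$.*
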